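# Constrained Best Approximation from Weighted Integrals over Analytic Fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $L_2$ approximation by nonnegative functions whose weighted integrals over the fibers of finitely many maps are prescribed. The maps are real-analytic submersions with connected fibers, and the functions may have finitely many components. We prove that the positive-part formula known for finitely many constraints remains valid, with measurable multipliers, for all square-integrable weights and all consistent data if and only if the orbits generated by each subfamily of the maps can be separated by a measurable function. No constraint qualification is imposed. The criterion is met by parallel and divergent beams on convex domains (with sources outside the domain), whatever the attenuation. The main step shows that, under this criterion, the scalar transform has closed range in $L_2$ once a set of arbitrarily small measure is removed.

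## 1. Introduction

Let $K$ be a nonempty set consisting of all nonnegative functions in $L_2(T)$ that satisfy given linear interpolation conditions. Let $P_K(x)$ be the best approximation to $x$ from $K$, and let $\Omega$ be the essential union of the supports of the members of $K$. For finitely many conditions, Chui, Deutsch, and Ward [5, Theorem 4.2], extending [11], showed that

$$P_K(x)=(x+\sigma)_+\chi_\Omega, \tag{1.1}$$

where $\sigma$ is a combination of the functions defining the conditions. Only consistency of the data is needed. Their theorem for infinitely many conditions [5, Theorem 5.1] requires an unconditional basis, interior data for every finite section, and a bound on the multipliers of the sections.

A principal source of infinite interpolation problems is tomography. There one has maps $q_1,\dots,q_N$ on a manifold $X$ and weights $p_1,\dots,p_N$, and the integral of $p_jk$ over each fiber of $q_j$ is prescribed. The natural multipliers are the superpositions

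$$\sigma=\sum_{j=1}^N p_j\,(f_j\circ q_j),\qquad f_j\ \text{measurable}. \tag{1.2}$$

For analytic submersions with connected fibers, we determine exactly when (1.1) and (1.2) hold for all weights, all consistent data, and any finite number of components of $k$ (Theorem 5.2). The answer depends only on the orbits obtained by moving along the fibers. The same condition is equivalent to the closedness of all spaces (1.2) under convergence in measure.

Closedness for coordinate projections was studied by Borwein and Lewis [4] and by Rüschendorf and Thomsen [14]. Nutz [12] obtained the positive-part formula for two marginals. Austin [2] treated sums of invariant measurable functions on compact abelian groups. Closedness in $L_p$ of unweighted sums of plane waves on regular domains was studied in [13] and by Boman [3], who showed that it can fail on a smooth convex body in $\mathbf R^3$. Here there is no product or group structure, and the weights and the set $\Omega$ are merely measurable.

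Section 2 introduces the measure-theoretic hypothesis behind our results. Section 3 proves that the range is closed off a small set, and Section 4 deduces closedness in measure. Section 5 contains the characterization theorems, and Section 6 gives examples. Two ideas are borrowed. The algebras of Section 2 and the expansion in Lemma 3.1 are modeled on the quantum $N$-body problem [1]. Obtaining a multiplier as a limit on the maximal support follows Csiszár [6].

Sets and functions are identified modulo null sets. The letters $I,J,U$ denote nonempty subsets of $\{1,\dots,N\}$, and $j$ stands for $\{j\}$ in subscripts. For measurable selection we refer to [8].

## 2. Accessible Families

Let $(X,\mu)$ be a standard probability space with sub-$\sigma$-algebras $\mathcal F_J$ such that $\mathcal F_J\subset\mathcal F_I$ whenever $I\subset J$. Let $E_J$ be the conditional expectation onto $\mathcal F_J$, with conditional measures $\mu^J_t$. We call the spaces $(X,\mu_t^J)$ the *$J$-fibers*. An operator $Z$ has the *$J$-kernel* $z$ if
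$$Zf(t)=\int z(t,t')f(t')\,d\mu_t^J(t').$$

**Definition.** The family $\{\mathcal F_J\}$ is *accessible* if, for all $I$ and $J$, some power of $E_IE_JE_I$ has an $(I\cup J)$-kernel.

Let $\mathcal K_J$ be the norm closure of the operators on $L_2(\mu)$ with bounded $J$-kernels. This $C^*$-algebra is stable under multiplication by bounded functions, and $\mathcal K_I\mathcal K_J\subset\mathcal K_J$ for $I\subset J$. For $Z\in\mathcal K_J$ and $\eta>0$, approximation by bounded kernels gives:

(K1) There is $\tau>0$ such that $\|\chi_BZ\|,\|Z\chi_B\|\le\eta$ whenever $E_J\chi_B\le\tau$.

(K2) There is $\Lambda$ such that, on almost every $J$-fiber, $Z$ is compact and has at most $\Lambda$ singular values exceeding $\eta$.

For $U\supset J$, statement (K1) also holds inside almost every $U$-fiber, with the same $\tau$, for all measurable subsets of that fiber.

**Lemma 2.1.** *Let the family be accessible and $\varepsilon>0$. There are $\ell>0$ and a set $X'$ with $\mu(X\setminus X')<\varepsilon$ such that $E_J\chi_{X'}\ge\ell$ on $X'$ for every $J$, and the family restricted to $X'$ satisfies*
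$$\mathcal K_J\mathcal K_I\subset\mathcal K_{I\cup J}\quad\text{for all } I,J. \tag{2.1}$$

**Proof.** Let $v$ be the symmetric $(I\cup J)$-kernel of $(E_IE_JE_I)^m$. By Egorov's theorem,
$$\int(v(t,t')-a)_+\,d\mu_t^{I\cup J}(t')\to0\qquad(a\to\infty)$$
uniformly on a set of nearly full measure, for all $I,J$. Starting from this set, cycle through the indices $J$, each time emptying the $J$-fibers in which the current set has measure less than $\ell$. A fiber is emptied at most once, so the total loss is at most $2^N\ell$. Let $X'$ be the limit and $\chi=\chi_{X'}$. The conditional expectations of $X'$ lie between $\chi E_J\chi$ and $\ell^{-1}\chi E_J\chi$.

Let $W$ be the product of operators on $X'$ with a bounded $J$-kernel and a bounded $I$-kernel. Then $(W^*W)^m$ has a kernel dominated by a multiple of $v$. Truncation and Schur's test show that it belongs to $\mathcal K_{I\cup J}$. This algebra is a closed ideal in the $C^*$-algebra generated by $\mathcal K_I,\mathcal K_J,\mathcal K_{I\cup J}$. Passing to the quotient gives $W\in\mathcal K_{I\cup J}$. ∎

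**Definition.** A set $B$ is *$\tau$-saturated* if each $E_J\chi_B$ takes its values in $[0,\tau]\cup\{1\}$. We write $Y_J(B)=\{E_J\chi_B=1\}\subset B$.

Intersections and limits in measure of $\tau$-saturated sets are $\tau$-saturated. Hence every set has a smallest $\tau$-saturated superset. The union of two $\tau$-saturated sets is $2\tau$-saturated, and for $2\tau<1$ we have $Y_J(B\cup B')=Y_J(B)\cup Y_J(B')$.

**Lemma 2.2.** *Assume (2.1). For each $\tau\in(0,1)$ there is $C_\tau$ such that every set $A$ has a $\tau$-saturated superset of measure at most $C_\tau\mu(A)$.*

**Proof.** We choose $\tau=\tau_1\ge\dots\ge\tau_N$ successively, and put
$$a_r=2^N/\tau_r,\qquad \theta_0=1,\qquad \theta_r=\theta_{r-1}/(2^{N+2}a_r).$$
For $r\ge2$ define $\eta_r>0$ by $2^{N+2}a_{r-1}^2\eta_r^2=\theta_{r-1}$. By (2.1) and (K1), we may take $\tau_r$ so small that
$$\|E_J\chi_G\|_2^2\le\eta_r^2\mu(G)\quad\text{if } G\in\mathcal F_I,\ |I\cup J|=r,\ E_{I\cup J}\chi_G\le\tau_r. \tag{2.2}$$

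Set $B^0=A$, $Y_J^k=\{E_J\chi_{B^k}>\tau_{|J|}\}$, and $B^{k+1}=B^k\cup\bigcup_JY_J^k$. Then $B=\bigcup_kB^k$ is $\tau$-saturated. Put
$$G_J^k=\bigcup_{l<k}\Big(Y_J^l\setminus\bigcup_{U\supsetneq J}Y_U^l\Big),\qquad G_J=\bigcup_kG_J^k,$$
so that $B^k=A\cup\bigcup_JG_J^k$. For $U\supsetneq I$, the set $G_{I,U}=\bigcup_k(G_I^k\setminus Y_U^k)$ is an $\mathcal F_I$-measurable subset of $G_I$. In each $U$-fiber it is an increasing union of sets of measure at most $\tau_{|U|}$.

Consider a $J$-fiber in $G_J$, and the first $k$ for which it lies in $Y_J^k$. It misses $G_I^k$ for $I\supset J$, and it misses $Y_U^k$ for $U\supsetneq J$. Therefore, on $G_J$,
$$\tau_{|J|}<E_J\chi_A+\sum_{I\subsetneq J}E_J\chi_{G_I}+{\sum_I}'E_J\chi_{G_{I,I\cup J}},$$
where the last sum is over $I$ incomparable with $J$. One of the terms exceeds $1/a_{|J|}$. Chebyshev's inequality and (2.2) give
$$\mu(G_J)\le a_{|J|}\Big(\mu(A)+\sum_{I\subsetneq J}\mu(G_I)\Big)+a_{|J|}^2{\sum_I}'\eta_{|I\cup J|}^2\,\mu(G_I).$$
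By the choice of constants, $b=\sum_J\theta_{|J|}\mu(G_J)$ satisfies $b\le\mu(A)/4+b/2$. The lemma follows. ∎

## 3. Closed Range Off a Small Set

Until Theorem 3.1 we assume (2.1) and fix weights with $|p_j|\le1$. Regard $\mathcal H_J=\bigoplus_{j\in J}L_2(\mathcal F_j)$ as a subspace of $L_2(\mu)^N$, and define
$$S_Jf=\sum_{j\in J}p_jf_j,\qquad f\in\mathcal H_J.$$
For continuous $\psi$, let $\psi_J$ equal $\psi(S_J^*S_J)$ on $\mathcal H_J$ and zero on its orthogonal complement.

**Lemma 3.1.** *The matrix of operators $Z_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\psi_I$ has entries in $\mathcal K_J$, and $\psi_J=\sum_{I\subset J}Z_I$.*

**Proof.** If $\psi$ is a monomial, the entries of $\psi_I$ are sums of words $E_{i_0}p_{i_0}p_{i_1}E_{i_1}\cdots E_{i_k}$ with letters in $I$. The alternating sum retains only words using every letter of $J$, and these lie in $\mathcal K_J$ by (2.1). Polynomial approximation gives the first assertion. The second is Möbius inversion. ∎

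Fix $J$, and suppose that $S_I$ has closed range for every $I\subsetneq J$. Choose $c>0$ so that the spectra of the corresponding $S_I^*S_I$ miss $(0,c^2)$, and take $\psi(s)=(1-s/c^2)_+$. For $I\subsetneq J$, the operator $\psi_I$ is then the orthogonal projection onto $\ker S_I$. Writing $S=S_J$, we have
$$\|f\|\le c^{-1}\|Sf\|+\sum_{I\subset J}\|Z_If\|,\qquad f\in\mathcal H_J. \tag{3.1}$$

All these operators act separately on the $J$-fibers. The next two lemmas take place in one fiber, outside a fixed null set of fibers. A subset $B$ of the fiber is *$\tau$-admissible* if it has measure at most $\tau$ and is $\tau$-saturated with respect to all $I\subsetneq J$. Put
$$\mathcal N=\ker S,\qquad \mathcal D(B)=\{f\in\mathcal H_J\mid f_j=0\text{ off }Y_j(B)\},\qquad \mathcal H(B)=(\mathcal N+\mathcal D(B))^\perp,$$
the complement being taken in $\mathcal H_J$. Let $Q_B$ be the projection onto $\mathcal H(B)$ and let $S_B=(1-\chi_B)S$. Then $S_B=S_BQ_B$. Since $E_j\chi_B\le\tau$ off $Y_j(B)$,
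$$\|\chi_BSf\|\le\sqrt{N\tau}\,\|f\|\qquad\text{for } f\perp\mathcal D(B). \tag{3.2}$$
Let $s_i(B)$ be the infimum of $\|S_B|_V\|$ over the $i$-dimensional subspaces $V\subset\mathcal H(B)$, with $\inf\varnothing=\infty$. Let $d(B)$ be the number of indices $i$ with $s_i(B)=0$.

**Lemma 3.2.** *There are $\Lambda\ge1$, $c'>0$, and $\tau_0\in(0,1/2)$, independent of the fiber, such that for $\tau_0$-admissible sets $B\subset B'$:*

(1) $s_{\Lambda+1}(B)\ge c/4$;

(2) *if $v\in\mathcal H(B)$ and $\|S_Bv\|\le c\|v\|/8$, then $\|Z_Jv\|\ge\frac34\|v\|$ and $\|Q_{B'}v\|\ge c'\|v\|$;*

(3) $d(B)\le d(B')\le\Lambda$.

**Proof.** Require $\sqrt{N\tau_0}\le c/8$. If $f\perp\mathcal N$, then $Z_If=0$ for $I\subsetneq J$. Hence (3.1), (3.2), and (K2) with $\eta=1/2$ give (1) and the first inequality in (2). By (1) and the min-max principle, $d(B)$ is the dimension of the kernel of $S_B$ in $\mathcal H(B)$.

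We claim that, for small $\tau_0$,
$$\operatorname{dist}(g,\mathcal N)\le2c^{-1}\|Sg\|,\qquad g\in\mathcal D(B'). \tag{3.3}$$
We may assume $g\perp\mathcal N\cap\mathcal D(B')$. Write $Y_I=Y_I(B')$. For $I'\subset I\subsetneq J$, the operator $\chi_{Y_I}\psi_{I'}=\psi_{I'}\chi_{Y_I}$ is an orthogonal projection onto a subspace of $\mathcal N\cap\mathcal D(B')$, so it annihilates $g$. As $g$ is supported in $B'$, it follows that
$$Z_Ig=Z_I\chi_{B'\setminus Y_I}\,g.$$
This also holds for $I=J$, since $Y_J$ is empty. By (K1) we can choose $\tau_0$ so that $\sum_I\|Z_Ig\|\le\|g\|/2$. Now (3.1) yields (3.3).

For $v$ as in (2) we have $\|Sv\|\le c\|v\|/4$. Write $v=\kappa+g+e$ with $\kappa\in\mathcal N$, $g\in\mathcal D(B')$, and $\|e\|$ arbitrarily close to $\|Q_{B'}v\|$. Then
$$\|v\|=\operatorname{dist}(v,\mathcal N)\le\|e\|+2c^{-1}\|Sv-Se\|\le(1+2\sqrt N/c)\|e\|+\tfrac12\|v\|.$$
This proves (2). Applying (2) to the kernel of $S_B$ gives (3). ∎

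The next lemma turns approximate null vectors, on sets that may vary wildly, into exact null vectors on one set. Put $\delta=2^{-\Lambda-1}\tau_0$ and let $0<\eta\le\delta$. For a $\delta$-admissible $B$ and $0\le r\le\Lambda$, let $\mathcal B_r$ consist of the $2^{r+1}\delta$-admissible sets $B'\supset B$ for which $B'\setminus B$ has measure at most $2^r\eta$.

**Lemma 3.3.** *If $\inf_{B'\in\mathcal B_0}s_{d(B)+1}(B')=0$, then $d(B_*)>d(B)$ for some $B_*\in\mathcal B_\Lambda$.*

**Proof.** Let $d_r$ be the largest $i$ with $\inf_{\mathcal B_r}s_i=0$. Since $d(B)<d_0\le\dots\le d_\Lambda\le\Lambda$, there is $r$ with $d_r=d_{r+1}=:d$. Fix $\gamma>0$ such that $s_{d+1}\ge\gamma$ on $\mathcal B_{r+1}$. We claim that there is $C\ge1$ such that, for $B_1,B_2\in\mathcal B_r$ and all small $\theta$,
$$s_d(B_1),\,s_d(B_2)<\theta\quad\Longrightarrow\quad s_d(B_1\cap B_2)\le C\theta. \tag{3.4}$$

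Choose $d$-dimensional subspaces $V_i\subset\mathcal H(B_i)$ with $\|S_{B_i}|_{V_i}\|\le\theta$. The set $B_3=B_1\cup B_2$ belongs to $\mathcal B_{r+1}$. Let $Q=Q_{B_3}$, and let $P$ be the spectral projection of $|S_{B_3}|$ on $\mathcal H(B_3)$ for $[0,\gamma)$. Its rank is at most $d$. For $v\in V_i$,
$$\|Qv\|\ge c'\|v\|,\qquad\|Qv-PQv\|\le\theta\|v\|/\gamma.$$
For small $\theta$, therefore, $PQ$ maps each $V_i$ onto the range of $P$, with lower bound $c'/2$. This gives a linear map $v\mapsto v'$ from $V_1$ to $V_2$ with $PQv=PQv'$, $\|v'\|\le2\|v\|/c'$, and $\|Q(v-v')\|=O(\theta)\|v\|$.

Since $\mathcal D(B_3)=\mathcal D(B_1)+\mathcal D(B_2)$, we can write
$$v-v'=\kappa+g_1+g_2+e,\qquad \kappa\in\mathcal N,\quad g_i\in\mathcal D(B_i),\quad\|e\|=O(\theta)\|v\|.$$
Choosing the terms on an orthonormal basis makes them linear in $v$. Put $w=v-g_1$. Off $B_1$ we have $Sw=Sv$, and off $B_2$ we have $Sw=Sv'+Se$. Thus $\|S_{B_1\cap B_2}w\|=O(\theta)\|v\|$, whereas
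$$\|Q_{B_1\cap B_2}w\|\ge\|Qw\|=\|Qv\|\ge c'\|v\|.$$
This proves (3.4).

Take $\theta_n=\theta_0(2C)^{-n}$ with $\theta_0$ small, and $B_n\in\mathcal B_r$ with $s_d(B_n)<\theta_n$. Downward induction on $n$ gives $s_d(B_n\cap\dots\cap B_k)\le C\theta_n$ for $k\ge n$. For suitable $k(n)$, the sets $B_n'=B_n\cap\dots\cap B_{k(n)}$ converge in measure to $B_*=\liminf B_n\in\mathcal B_r$. By saturation, $Y_j(B_n')\to Y_j(B_*)$ as well.

Choose isometries $\iota_n:\mathbf R^d\to\mathcal H(B_n')$ with $\|S_{B_n'}\iota_n\|\to0$, and let $\iota$ be a weak subsequential limit. Its range lies in $\mathcal H(B_*)\cap\ker S_{B_*}$. Since $Z_J$ is compact, Lemma 3.2(2) shows that $\iota$ is injective. Hence $d(B_*)\ge d>d(B)$. ∎

**Theorem 3.1.** *Let the family be accessible, let $p_1,\dots,p_N$ be measurable, and let $\varepsilon>0$. There is a set $D$ with $\mu(X\setminus D)<\varepsilon$, on which the weights are bounded, with the following properties.*

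(1) *The space $\sum_j\chi_Dp_jL_2(\mathcal F_j)$ is closed in $L_2(\mu)$.*

(2) *For each $J$ there are finitely many $\kappa^{J,\alpha}\in\mathcal H_J$ solving $\sum_jp_jf_j=0$ on $D$, such that every solution in $\bigoplus_jL_2(\mathcal F_j)$ agrees on $D$ with a sum $\sum_{J,\alpha}c_{J,\alpha}\kappa^{J,\alpha}$, where $c_{J,\alpha}$ is $\mathcal F_J$-measurable.*

**Proof.** By Lemma 2.1 we may assume (2.1); the bound $E_j\chi_{X'}\ge\ell$ allows square-integrable functions to be extended from $X'$. After setting the weights to zero on a small set and rescaling, we may also assume $|p_j|\le1$.

List the sets $J$ so that each follows its proper subsets. Suppose that $S_I$ has closed range for all $I$ preceding $J$. We shall make the weights vanish on an arbitrarily small set so that this remains true and $S_J$ also has closed range. Finitely many such steps prove (1).

The earlier ranges stay closed if the removed set is $\tau_0$-saturated and $\tau_0$ is small. Indeed, by (3.2) for $S_I$, the new operator is bounded below on the orthogonal complement of $\ker S_I+\mathcal D(B)$, and it vanishes on that sum. We decrease $\tau_0$ accordingly.

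Let $\hat A$ denote the smallest $\delta$-saturated superset of $A$. In each $J$-fiber, $\hat A$ is either the whole fiber or $\delta$-admissible. Put $d_A=\Lambda$ in the first case and $d_A=d(\hat A)$ in the second. By Lemma 3.2, $d_A$ increases with $A$. The class of sets satisfying
$$\mu(A)\le2^\Lambda\eta\int d_A\,d\mu \tag{3.5}$$
contains $\varnothing$ and is closed under increasing unions. It therefore has a maximal member $A$. Put $B=\hat A$. By Lemma 2.2, $\mu(B)\le C_\delta2^\Lambda\Lambda\eta$, which is small when $\eta$ is small.

On the fibers not contained in $B$, put
$$\gamma=\inf_{B'\in\mathcal B_0}s_{d(B)+1}(B').$$
Pairs consisting of a fiber and a subset of it form a standard Borel space, as characteristic functions in the measurable field of $L_2$ spaces. The $s_i$ are Borel functions of the admissible pairs. Thus $\gamma$ is measurable, and measurable selection applies.

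If $\gamma=0$ on a set of fibers of positive measure, select $B_*$ from Lemma 3.3 in each of them and add $B_*\setminus B$ to $A$. In each such fiber this costs at most $2^\Lambda\eta$ and increases $d_A$ by at least one. Hence (3.5) persists, contrary to maximality. So $\gamma>0$ almost everywhere.

For small $\gamma_0>0$, Lemma 2.2 gives an $\eta$-saturated superset $B_1$ of $\{\gamma<\gamma_0\}$ with arbitrarily small measure. The set $B'=B\cup B_1$ is $\tau_0$-saturated. In every fiber that it does not fill, it belongs to $\mathcal B_0$, so $d(B')\ge d(B)$ and $s_{d(B)+1}(B')\ge\gamma_0$. The spectrum of $|S_{B'}|$ therefore misses $(0,\gamma_0)$ in almost every fiber. Thus $S_{B'}$ has closed range, and (1) is proved.

For (2), use the final weights, and let $\Pi$ be the projection onto $\ker S_J$. By (K2) there is an operator $Z$, acting with rank at most $\Lambda$ on each $J$-fiber, such that $\|Z_J-Z\|\le1/2$. The operator $1-\Pi(Z_J-Z)$ is invertible on $\ker S_J$. By Lemma 3.1 it agrees there with $\sum_{I\subsetneq J}Z_I+\Pi Z$. Hence
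$$\ker S_J\subset\sum_{I\subsetneq J}\ker S_I+\operatorname{range}(\Pi Z).$$
Take for $\kappa^{J,\alpha}$ a measurable fiberwise orthonormal basis of the last range, padded with zeros, and use induction on $|J|$. ∎

## 4. Closedness in Measure

Theorem 3.1 gives representations on large sets, and these need not be compatible. We overcome this by eliminating unknowns. Spaces of sequences of measurable functions carry the topology of coordinatewise convergence in measure.

**Lemma 4.1.** *Let $L$ be a countable matrix of $\mathcal F_J$-measurable functions with finitely supported rows. There is an $\mathcal F_J$-measurable matrix $R$, whose rows are finitely supported at almost every point, such that $LRL=L$.*

**Proof.** At each point let $W$ be the span of the rows $\ell_r$. The unit vectors $e_i\notin W+\operatorname{span}\{e_1,\dots,e_{i-1}\}$ span a complement of $W$ in the space of finitely supported sequences. Let $\pi$ be the resulting projection onto $W$, and write $\pi e_i=\sum_rR_{ir}\ell_r$. The coefficients are measurable if we use the shortest possible initial segment of rows and the solution of least norm. Since $\pi\ell_r=\ell_r$, we have $LRL=L$. ∎

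Such a matrix $R$ acts continuously. By a *system* we mean countably many unknowns $u_i$, each measurable with respect to some $\mathcal F_J$, and countably many finite sums $(Su)_\beta=\sum_ip_{\beta i}u_i$ with measurable coefficients. We call $J$ the *type* of $u_i$.

**Theorem 4.1.** *For an accessible family, every system has closed range under convergence in measure.*

**Proof.** We prove the following statement.

(∗) If $Su^n\to0$, then along a subsequence there are $v^n\to0$ with $Sv^n=Su^n$.

It implies that the range is isomorphic to a quotient of a complete metric linear space, and hence closed.

Order the types as before, and let $J$ be the first type that occurs. We argue by backward induction, the case of no unknowns being trivial. Write $u=(u_J,u')$, where $u_J$ collects the unknowns of type $J$. We may assume that $Su^n\to0$ almost everywhere.

Fix $\beta$ and $\varepsilon>0$. Off a set of measure less than $\varepsilon$, $(Su^n)_\beta\to0$ uniformly and each $u_i^n$ occurring in this sum is bounded. The finitely many unknowns in the sum define an accessible family, in which a group of unknowns is assigned the $\sigma$-algebra of the union of their types. Apply Theorem 3.1, with the coefficients set to zero on the exceptional set. On a set $D$ of measure greater than $1-2\varepsilon$, these unknowns take the form
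$$u^n=e^n+\sum_\alpha c_\alpha^n\kappa^\alpha,\qquad e^n\to0\ \text{in } L_2.$$

Let $p$ be the vector of coefficients of the unknowns of type $J$. If the group attached to $\kappa^\alpha$ contains only unknowns of type $J$, or none, then $p\cdot\kappa_J^\alpha=0$ on $D$. For every other $\alpha$, the type of $c_\alpha^n$ strictly contains $J$, because no proper subset of $J$ occurs as a type. Let $\sum'$ run over these $\alpha$, and put $\Gamma=E_J(\chi_Dpp^{\mathsf T})$. Then
$$\Gamma u_J^n-{\sum_\alpha}'c_\alpha^n\,\Gamma\kappa_J^\alpha=\Gamma e_J^n\to0.$$
Moreover, if $w$ is $\mathcal F_J$-measurable and $\Gamma w=0$, then $p\cdot w=0$ on $D$.

Collect the rows of these matrices $\Gamma$, for all $\beta$ and $\varepsilon=1/3,1/4,\dots$, into a matrix $L$. Collect the corresponding $c_\alpha^n$ into a sequence $h^n$. We obtain
$$r^n:=Lu_J^n-Hh^n\to0,$$
where $H$ is $\mathcal F_J$-measurable with finitely supported rows. Also, $Lw=0$ implies $S(w,0)=0$. With $R$ from Lemma 4.1, this gives $S(u_J,u')=S(RLu_J,u')$.

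Define $S'(h,u')=S(RHh,u')$. After splitting each sum over a countable partition of $X$, this is a system all of whose types follow $J$. Furthermore,
$$S'(h^n,u'^n)=Su^n-S(Rr^n,0)\to0.$$
By induction, along a subsequence there are $(\tilde h^n,\tilde u^n)\to0$ with the same images under $S'$. Then $v^n=(Rr^n+RH\tilde h^n,\tilde u^n)$ proves (∗). ∎

## 5. Positive Interpolation of Integral Data

Let $T=X\times\{1,\dots,m\}$ carry a $\sigma$-finite measure equivalent to $\mu$ on each copy of $X$. The case $m=1$ is the scalar problem. Functions on $X$ are regarded as functions on $T$. For weights $p_j$ on $T$, put
$$\mathcal M=\Big\{\sum_jp_jf_j\ \Big|\ f_j\text{ is }\mathcal F_j\text{-measurable}\Big\},$$
and let $M$ be the subspace in which the $f_j$ are bounded. For $p_j\in L_2(T)$ and $k_1\in L_2(T)$, let
$$K=\{k\in L_2(T)\mid k\ge0,\ k-k_1\perp M\}.$$
If $\mathcal F_j$ is generated by $q_j$, the constraint says that $p_jk$ and $p_jk_1$ have the same integrals over almost all fibers of $q_j$.

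**Theorem 5.1.** *Let the family be accessible, $p_j\in L_2(T)$, $x\in L_2(T)$, and $k_0\in K$. Then the following statements are equivalent:*

(1) $k_0=P_K(x)$;

(2) *there is $\sigma\in\mathcal M$ such that $k_0=(x+\sigma)_+\chi_\Omega$ and, for every $k\in K$, the function $\sigma k$ is integrable with $\int\sigma k\ge\int\sigma k_0$.*

**Proof.** Assume (2). On $\Omega$ the function $z=k_0-x-\sigma$ is nonnegative, and $zk_0=0$. For $k\in K$,
$$\langle k_0-x,k-k_0\rangle=\int\sigma(k-k_0)+\int_\Omega zk\ge0, \tag{5.1}$$
which gives (1).

Assume (1). Let $\{\varphi_i\}$ be dense in $M$, and let $y_n$ minimize
$$\|y-x\|^2+n\sum_{i\le n}\langle y-k_0,\varphi_i\rangle^2$$
over $y\ge0$. Then $y_n=(x+\sigma_n)_+$, where $\sigma_n=-n\sum_{i\le n}\langle y_n-k_0,\varphi_i\rangle\varphi_i\in M$. The minimum is at most $\|k_0-x\|^2$. Thus every weak cluster point of $\{y_n\}$ lies in $K$ and equals $k_0$. It follows that $y_n\to k_0$ in norm and that the penalty $\langle\sigma_n,k_0-y_n\rangle$ tends to zero.

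Put $z_n=y_n-x-\sigma_n\ge0$. Since $z_ny_n=0$, for each $k\in K$ we have
$$\langle z_n,k\rangle=\langle y_n-x,k-y_n\rangle-\langle\sigma_n,k_0-y_n\rangle\to\langle k_0-x,k-k_0\rangle.$$
Some countable convex combination $k^*\in K$ has support $\Omega$, and $\{z_nk^*\}$ is bounded in $L_1$. By Komlós's theorem [9], an $L_1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere. So means of the $z_n$ converge on $\Omega$ to a finite function $z\ge0$.

Apply Theorem 4.1 to the weights $\chi_\Omega p_j$. It shows that $k_0-x-z$ agrees on $\Omega$ with some $\sigma\in\mathcal M$. By Fatou's lemma, $\int_\Omega zk\le\langle k_0-x,k-k_0\rangle$ for $k\in K$. Taking $k=k_0$ gives $zk_0=0$, and hence $k_0=(x+\sigma)_+\chi_\Omega$. The bound also makes $\sigma k$ integrable, and the identity in (5.1) gives $\int\sigma k\ge\int\sigma k_0$. ∎

Now let $X$ be a connected real-analytic manifold of dimension $n$, with $\mu$ equivalent to volume. Let $q_j:X\to X_j$ be surjective analytic submersions with connected fibers. Let $\mathcal F_j$ be the completed $\sigma$-algebra generated by $q_j$, and $\mathcal F_J=\bigcap_{j\in J}\mathcal F_j$. The *$J$-orbit* $O_J(t)$ consists of the points reached from $t$ by finitely many moves within fibers of the $q_j$, $j\in J$.

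**Definition.** The $J$-orbits are *separated* if some real $\mathcal F_J$-measurable function, restricted to a set of full measure, never takes the same value on two different orbits.

We use the following form of the analytic orbit theorem (see [15] and [10]). Each orbit is a weakly embedded analytic submanifold. Its tangent spaces are spanned by the analytic vector fields tangent to the fibers in question, together with their iterated brackets. If it has dimension $d$, then from any of its points a suitable composition of $d$ flows of such fields has rank $d$ somewhere, as a function of the $d$ times.

**Lemma 5.1.** *If the $J$-orbits are separated for every $J$, then the family is accessible.*

**Proof.** Choose the conditional measure on every fiber of $q_j$ to be equivalent to its volume. A word $w$ in the letters of $J$ defines a random walk from $t$, with successive steps in the indicated fibers. Its possible paths form a connected analytic manifold, since each step adds a submersion with connected fibers. The law of the path is equivalent to volume on this manifold.

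Suppose that $w$ contains $n$ successive blocks, each containing every letter of $J$. Stationary steps are allowed, so the orbit theorem shows that the endpoint map has rank $\dim O_J(t)$ somewhere. By analyticity it has this rank almost everywhere. By Sard's theorem, the law of the endpoint is then equivalent to the volume of $O_J(t)$ restricted to the image of this map.

Let $w_J$ list the letters of $J$. Mix the walks for the words $w_J^l$, $l\ge n$, with positive probabilities. The images exhaust the orbit, so the resulting transition measure $W_J(t,\cdot)$ is equivalent to volume on $O_J(t)$. For almost every $t$, the measure $\mu_t^J$ is stationary for these walks and, by separation, is carried by $O_J(t)$. Thus $\mu_t^J$ is also equivalent to volume on $O_J(t)$.

It follows that the transition measure of $(E_IE_JE_I)^n$ is equivalent to that of $(W_IW_JW_I)^n$. The latter is a mixture of walks whose words have $n$ blocks containing all letters of $I\cup J$. It is therefore absolutely continuous with respect to $\mu_t^{I\cup J}$. ∎

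We can now state the main result.

**Theorem 5.2.** *Let $q_1,\dots,q_N$ be real-analytic submersions with connected fibers on a connected manifold $X$. Then the following statements are equivalent:*

(1) *the $J$-orbits are separated for every $J$;*

(2) *for every $m$ and all measurable weights, $\mathcal M$ is closed under local convergence in measure;*

(3) *for every $m$, all weights in $L_2(T)$, all data with $K\ne\varnothing$, and every $x\in L_2(T)$, there are measurable functions $f_j$ such that*
$$P_K(x)=\Big(x+\sum_{j=1}^Np_j\,(f_j\circ q_j)\Big)_+\chi_\Omega.$$

**Proof.** By Lemma 5.1 and Theorems 4.1 and 5.1, (1) implies (2) and (3).

(3)⇒(2). Any $\sigma$ in the closure of $\mathcal M$ is an almost everywhere limit of functions $\sigma_i\in M$. Choose $w>0$ such that $wp_j$ and $w\sup_i|\sigma_i|$ belong to $L_2(T)$. Use the weights $wp_j$ and the data of a strictly positive $k_0\in L_2(T)$, and put $x=k_0-w\sigma$. Then $x-k_0\perp K-k_0$, so $P_K(x)=k_0$. Since $k_0>0$, (3) gives $\sigma\in\mathcal M$.

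(2)⇒(1). Fix $J$ and $i\in J$; we may assume $|J|\ge2$. The orbits of maximal dimension foliate an open set of full measure. Let $\Sigma$ be a countable union of local transversals meeting all these orbits. It meets each in a countable set. We identify $\Sigma$ with a Borel subset of $[0,1]$.

Let $V$ be the disjoint union of the $X_j$, $j\in J$, with the average of the image measures of $\mu$. For $D\subset X$, call a function $f$ on $V$ *$D$-invariant* if $f\circ q_j=f\circ q_i$ on $D$ for all $j\in J$. These are the measurable functions of a $\sigma$-algebra $\mathcal I_D$. A *labeling* of $D$ is a $D$-invariant map $\omega:V\to\Sigma$ that assigns to almost every fiber a point of the orbit containing it. The empty set has a labeling, and a labeling of $X$ separates the orbits. By exhaustion, it suffices to prove the following two assertions.

(i) *If $D_k\uparrow D$ and each $D_k$ has a labeling $\omega_k$, then $D$ has one.* By (2), the operator
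$$f\mapsto\big(\chi_D(f\circ q_j-f\circ q_i)\big)_{j\in J\setminus\{i\}}$$
has closed range, and so it is open onto its range. The image of $\lambda\omega_k$ is supported in $D\setminus D_k$ for every real $\lambda$. Given $\varepsilon>0$, we can therefore fix $k$ so that, for every $\lambda$, the function $\lambda\omega_k$ is within distance $1$ of a $D$-invariant function off a set of measure $\varepsilon$.

Letting $\lambda\to\infty$, we see that the largest atom of the conditional law of $\omega_k$ given $\mathcal I_D$ has mean mass at least $1-\varepsilon$. Choosing such an atom gives a $D$-invariant $\omega$ that equals $\omega_k$ off a set of measure at most $\varepsilon$. The set on which $\omega$ lies in the correct orbit belongs to $\mathcal I_D$ and has measure at least $1-\varepsilon$. Patching these maps as $\varepsilon\to0$ proves (i).

(ii) *If $D$ has a labeling $\omega$ and $\mu(D)<1$, then a set of larger measure containing $D$ has one.* By [7], a Borel equivalence relation with countable classes is the orbit relation of a countable group of Borel bijections. Apply this to the orbit relation on $\Sigma$. We obtain a set $D'\subset X\setminus D$ of positive measure and orbit-preserving bijections $g_j$, with $g_i$ the identity, such that
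$$\omega\circ q_j=g_j\circ\omega\circ q_i\quad\text{on } D'.$$
After shrinking $D'$, we may suppose that $\omega\circ q_i$ maps it into a Borel set $A$ on which any two of the $g_j$ either coincide or have disjoint images. Let $g=g_j^{-1}$ on $g_j(A)$, and let $g$ be the identity elsewhere. Then $g\circ\omega$ is a labeling of $D\cup D'$. ∎

## 6. Final Remarks

(1) The $J$-orbits are separated whenever the orbit of almost every point is locally closed. Indeed, two such orbits with the same closure are both open and dense in it, and hence coincide. It therefore suffices to record which members of a countable base of open sets an orbit meets. Theorems 3.1, 4.1, and 5.1 thus apply in the following cases, with any weights allowed in their statements.

- *Parallel and divergent beams* on an open convex set in $\mathbf R^n$, with finitely many directions and finitely many sources outside the set. Each orbit is relatively open in the flat spanned by one of its points and the relevant sources and directions. This includes attenuated cone-beam data with sources in arbitrary position.
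- *Hypersurface data*, such as spherical means, given by real-valued analytic submersions with connected level sets, provided that no two of the differentials are everywhere proportional. For $|J|\ge2$, almost every point has an open orbit.

(2) Separation can fail. On the torus $(\mathbf R/2\pi\mathbf Z)^3$ take
$$q_1(t)=(t_1,t_2),\qquad q_2(t)=(t_1-\sin t_3,\ t_2-\sqrt2\,\sin t_3).$$
All fibers are circles. The joint orbits are products of a circle with a line of irrational slope, so every invariant measurable function is constant. By Theorem 5.2, formula (1.1) fails for some weights and consistent data. The proof needs only $m=|J|-1$, so here the failure occurs already for the scalar problem.

(3) If every $q_j$ is constant, there are only finitely many constraints, and Theorem 5.1 gives the representation (1.1) of [5]. In that case $\int\sigma k$ is determined by the data, so the inequality in Theorem 5.1(2) is automatic. The same is true whenever each term of $\sigma$ is integrable against every $k\in K$. In general we assert only that the individual terms are measurable.

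## References

1. W. O. Amrein, A. Boutet de Monvel, V. Georgescu (1996): $C_0$-Groups, Commutator Methods and Spectral Theory of $N$-Body Hamiltonians. Basel: Birkhäuser.
2. T. Austin (2013): *Partial difference equations over compact Abelian groups, I: modules of solutions.* arXiv:1305.7269.
3. J. Boman (1984): *On the closure of spaces of sums of ridge functions and the range of the X-ray transform.* Ann. Inst. Fourier, **34**:207–239.
4. J. M. Borwein, A. S. Lewis (1992): *Decomposition of multivariate functions.* Canad. J. Math., **44**:463–482.
5. C. K. Chui, F. Deutsch, J. D. Ward (1990): *Constrained best approximation in Hilbert space.* Constr. Approx., **6**:35–64.
6. I. Csiszár (1975): *I-divergence geometry of probability distributions and minimization problems.* Ann. Probab., **3**:146–158.
7. J. Feldman, C. C. Moore (1977): *Ergodic equivalence relations, cohomology, and von Neumann algebras, I.* Trans. Amer. Math. Soc., **234**:289–324.
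8. A. S. Kechris (1995): Classical Descriptive Set Theory. New York: Springer-Verlag.
9. J. Komlós (1967): *A generalization of a problem of Steinhaus.* Acta Math. Acad. Sci. Hungar., **18**:217–229.
10. A. J. Krener (1974): *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.* SIAM J. Control, **12**:43–52.
11. C. A. Micchelli, P. W. Smith, J. Swetits, J. D. Ward (1985): *Constrained $L_p$ approximation.* Constr. Approx., **1**:93–102.
12. M. Nutz (2025): *Quadratically regularized optimal transport: existence and multiplicity of potentials.* SIAM J. Math. Anal., **57**.
13. B. E. Petersen, K. T. Smith, D. C. Solmon (1979): *Sums of plane waves, and the range of the Radon transform.* Math. Ann., **243**:153–161.
14. L. Rüschendorf, W. Thomsen (1998): *Closedness of sum spaces and the generalized Schrödinger problem.* Theory Probab. Appl., **42**:483–494.
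15. H. J. Sussmann (1973): *Orbits of families of vector fields and integrability of distributions.* Trans. Amer. Math. Soc., **180**:171–188.
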